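# A Sharp Integrability Threshold for Persistence Intensities of Gaussian Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Known $L_2$ and sup-norm rates for estimating a persistence intensity function assume that it is bounded and smooth. We examine this assumption for the degree-zero diagram of a Gaussian kernel density estimator with bandwidth $h$. Each dataset has $n\ge 13$ points in $\mathbb R^d$, $d\ge2$, given by a bounded signal plus $N(0,\sigma^2I)$ noise. Put $\lambda=(1-1/n)h^2/\sigma^2$. We show that the intensity lies in $L_p$ if $\lambda>\frac54(1-\frac1p)$, and does not if $\lambda<\frac54(1-\frac1p)$. In the range $\lambda<5/8$, every estimator has infinite integrated square error, almost surely, for all but countably many $\sigma$. We also give lower bounds for the smoothed intensity estimator of Chen, Wang, Rinaldo and Wasserman. Their exponents are exact in $L_1$ for $\lambda\le1$ and in $L_2$ for $5/8<\lambda\le9/8$.

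## 1 Introduction

A common procedure in topological data analysis turns a point cloud into a density estimator and records the topology of its upper level sets in a persistence diagram. With $N$ point clouds one obtains $N$ diagrams, which must then be summarized.

Building on a proposal of Edelsbrunner, Ivanov and Karasev [8], Chen, Wang, Rinaldo and Wasserman [4] use the persistence intensity $\kappa$ for this purpose. It is the density of the expected diagram, with each point weighted by its lifetime. They estimate it by smoothing and averaging the diagrams. Assuming that $\kappa$ has two bounded derivatives, they state a mean integrated square error (MISE) of order $N^{-2/3}$.

Later work obtains minimax rates under assumptions of the same kind. Wu, Kim and Rinaldo [14] treat sup-norm estimation, Pegoraro and Beraha [12] treat regression, and Han, Kim and Kim [10] treat two-sample tests. Each assumes a bounded weighted intensity together with Hölder or Sobolev smoothness.

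Less is known about when these assumptions hold. Chazal and Divol [3] prove existence and smoothness results for simplicial filtrations, such as the Čech and Rips filtrations, of samples from compact manifolds. Boundedness is verified for the Rips filtration in [14]. These results do not cover density estimators, which are the main example in [4].

In this paper we find the critical integrability exponent of $\kappa$ for a Gaussian density estimator under Gaussian noise, in degree zero, with $d\ge2$ and $n\ge13$. The worst singularity comes from a single outlier. It lies away from the diagonal, so the lifetime weight does not remove it. Two of the three populations in the clustering simulation of [4] turn out to have a degree-zero intensity that is not square integrable. For the third, the MISE is polynomially larger than $N^{-2/3}$.

Points in the tails are known to create spurious homology [1] and spurious modes [9]. Those papers count features as $n\to\infty$. Here $n$ is fixed, and the question is how tightly the features concentrate in the plane. Our upper bounds use a change of variables with tame geometry, as in [3]. The main new step is a Jacobian estimate with the optimal exponential rate on the whole unbounded configuration space.

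## 2 The Persistence Intensity of a Density Estimator

A dataset is a vector $X=(X_1,\dots,X_n)\in(\mathbb R^d)^n$. We measure length in units of the bandwidth $h$, and height in units of $n^{-1}(2\pi h^2)^{-d/2}$, the peak of one summand of the estimator. This changes only constants. The density estimator becomes
$$
f(x)=\sum_{i=1}^n w_i(x),\qquad w_i(x)=e^{-|x-X_i|^2/2}.
$$

We use the degree-zero diagram $\mathcal D(X)$ of the upper level sets of $f$ on $\mathbb R^d$. Each local maximum $x$, except the highest, gives a point $(b,s)$, called a bar. The birth level is $b=f(x)$. The death level $s<b$ is the largest level at which the component of $x$ contains a point higher than $b$. All bars lie in $[0,n]^2$. Set
$$
\Phi=\sum_{(b,s)\in\mathcal D(X)}(b-s)\,\delta_{(b,s)}.
$$
The *persistence intensity* $\kappa$ is the Lebesgue density of $\mathbb E\Phi$. Its existence is proved below.

Given independent copies $\Phi_1,\dots,\Phi_N$, the estimator of [4] is
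$$
\hat\kappa_N=\frac1N\sum_{i=1}^N K_\tau*\Phi_i,\qquad K_\tau(b,s)=\frac1{\tau^2}K\Big(\frac b\tau\Big)K\Big(\frac s\tau\Big).
$$

**Remark:** There are two bandwidths. The bandwidth $h$ smooths the data and is part of the definition of $\kappa$. The bandwidth $\tau$ smooths the diagrams and may depend on $N$.

## 3 Statistical Analysis

We work under two assumptions.

**(G)** $d\ge2$, $n\ge13$, and $X=Y+\sigma Z$. Here $\sigma>0$, $Y$ is a bounded random vector in $\mathbb R^{nd}$, and $Z$ is an independent standard Gaussian vector.

**(K)** $K$ is bounded and continuously differentiable, $\int K=1$, and $(1+|x|)K(x)$ and $K'(x)$ are integrable.

Assumption (G) covers independent samples from $Q*N(0,\sigma^2I)$ with $Q$ compactly supported. It also covers the hierarchical scheme of [4] when a new $Q$, supported in a fixed ball, is drawn for each dataset. In that case $\kappa$ is the average of the individual intensities. Assumption (K) allows signed kernels of any order.

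Constants and $o(1)$ terms may depend on $n,d,h,\sigma,K$ and the law of $Y$. Define
$$
\lambda=\frac{n-1}{n}\,\frac{h^2}{\sigma^2},\qquad \alpha_p=\lambda-\frac54\Big(1-\frac1p\Big),\quad 1\le p\le\infty .
$$

The first lemma describes the expected diagram near the point $(1,0)$. Let $B_\delta=(1,1+\delta]\times(0,\delta^{1/4}]$.

**Lemma 1.** *Assume (G). Then $\mathbb E\Phi$ gives no mass to $\{b\le1,\ s<e^{-d/2}\}$, and*
$$
\mathbb E\Phi(B_\delta)=\delta^{\lambda+o(1)}\qquad(\delta\to0).
$$

An outlier at distance $L$ from the other points has a peak of height about $1+e^{-L^2/2}$. It joins them near the midpoint, at a level of about $e^{-L^2/8}$. Its bar therefore falls in a box of area about $e^{-5L^2/8}$, which explains the constant $5/4$.

The next lemma shows that no other configuration is worse. Let $\kappa_t$ be the part of the intensity contributed by datasets with $t-1\le \frac{n}{2(n-1)}|X|^2<t$.

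**Lemma 2.** *Assume (G). The densities $\kappa_t$ and $\kappa=\sum_{t\ge1}\kappa_t$ exist. For every $\epsilon>0$ there is $C$ such that, for all integers $t\ge1$ and all $a\in\mathbb R^2$,*
$$
\|\kappa_t\|_1\le Ce^{(-\lambda+\epsilon)t},\qquad \|\kappa_t\|_\infty\le Ce^{(5/4-\lambda+\epsilon)t},
$$
$$
\|\kappa_t(\cdot+a)-\kappa_t\|_1\le C|a|\,e^{(1-\lambda+\epsilon)t}.
$$

Together the two lemmas give the threshold.

**Theorem 3.** *Assume (G) and let $1<p\le\infty$. If $\alpha_p>0$, then $\kappa\in L_p$. If $\alpha_p<0$, then $\kappa\notin L_p$.*

The threshold is thus $\lambda=5/8$ for square integrability and $\lambda=5/4$ for boundedness. We do not decide the case $\alpha_p=0$.

Below $5/8$, every square integrable estimator has infinite integrated square error. One might try to build the singularity into the estimator. This fails even if the raw data are available and only $\sigma$ is unknown.

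**Theorem 4.** *Assume (G). Fix $N$, $n$, $h$ and the law of $Y$, and write $\kappa^\sigma$ for the intensity at noise level $\sigma$. Let $\tilde\kappa(z)$ be any jointly measurable function of $z\in\mathbb R^2$ and the $N$ datasets. For all but countably many $\sigma$ with $\lambda<5/8$,*
$$
\mathbb P_\sigma\Big(\int(\tilde\kappa-\kappa^\sigma)^2=\infty\Big)=1 .
$$

We now return to $\hat\kappa_N$. Besides the MISE, we consider the $L_1$ distance, which [4] uses for clustering and testing. With infima over deterministic bandwidths, put
$$
\mathcal R_1(N)=\inf_{\tau>0}\mathbb E\int|\hat\kappa_N-\kappa|,\qquad 
\mathcal R_2(N)=\inf_{\tau>0}\mathbb E\int(\hat\kappa_N-\kappa)^2 .
$$

**Theorem 5.** *Assume (G) and (K), and let $N\to\infty$.*

*(a) For every $\lambda>0$,*
$$
\mathcal R_1(N)\ge N^{-\frac{\lambda}{2\lambda+2}+o(1)},
$$
*with equality if $\lambda\le1$.*

*(b) If $\lambda<5/8$, then $\mathcal R_2(N)=\infty$ for every $N$. If $\lambda>5/8$, then*
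$$
\mathcal R_2(N)\ge N^{-\frac{8\lambda-5}{8\lambda+3}+o(1)},
$$
*with equality if $\lambda\le9/8$.*

These bounds hold at each fixed distribution satisfying (G), and higher-order kernels do not improve them. In particular, $\hat\kappa_N$ cannot attain a MISE of order $N^{-2/3}$ when $\lambda<21/8$.

This does not contradict the bound in [4], because its smoothness assumption fails. By the first part of Lemma 1, an intensity with two bounded derivatives would be $O(\delta^2)$ on $B_\delta$. The second part then forces $\lambda\ge13/4$.

## 4 Applications

### 4.1 Three Simulated Populations

The clustering simulation in [4] uses three planar populations with $n=500$ and $h=0.07$. All three satisfy (G). For their exact degree-zero diagrams, Theorems 3 and 5 give the following. Exponents are rounded and $o(1)$ terms are omitted.

| Population | $\sigma$ | $\lambda$ | Intensity | $\mathcal R_2(N)$ | $\mathcal R_1(N)$ |
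|---|---|---|---|---|---|
| One circle | 0.1 | 0.489 | not in $L_2$ | $\infty$ | $N^{-0.164}$ |
| Three circles | 0.05 | 1.956 | bounded | $\ge N^{-0.571}$ | $\ge N^{-0.331}$ |
| Three Gaussians | 0.2 | 0.122 | not in $L_2$ | $\infty$ | $N^{-0.054}$ |

These statements concern estimation of $\kappa$ itself. They do not prevent clustering with a fixed $\tau$, where the relevant mean is $K_\tau*\kappa$.

### 4.2 Bandwidths, Weights and Tails

Square integrability requires $h>0.79\sigma$. Any bandwidth rule with $h\to0$ as $n\to\infty$ violates this for all large $n$.

Changing the power of the lifetime does not help. The proof of Lemma 1 applies to any continuous nonnegative weight that is positive at $(1,0)$.

The two halves of Theorem 3 use only an upper bound and a lower bound, respectively, on the density of $X$. So the same proofs cover two other cases, for independent identically distributed points with $d\ge2$ and $n\ge13$. A bounded sampling density with compact support gives a bounded $\kappa$ for every $h$. A sampling density that is at least $e^{-o(|x|^2)}$ at infinity, such as a Laplace or Student density, gives $\kappa\notin L_p$ for every $p>1$ and every $h$.

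## 5 Conclusion

Under (G), the ratio of the bandwidth to the noise level determines the critical integrability exponent of the degree-zero intensity. In the ranges of Theorem 5 it also determines the exact exponent of the smoothed estimator. For larger $\lambda$ we have only lower bounds, and other features of $\kappa$ may impose slower rates. The critical case $\alpha_p=0$, dimension one, and the thresholds in higher degrees are not settled here.

## A Proofs

Write $D=nd$ and $T=\frac n{2(n-1)}|X|^2$. Since $Y$ is bounded, the density $q$ of $X$ satisfies
$$
q(X)=e^{-\lambda T+O(1+\sqrt T)},\qquad |\nabla q|\le C(1+\sqrt T)\,q. \tag{1}
$$
We write $A\preceq B$ if for each $\epsilon>0$ there is a constant $C_\epsilon$ with $A\le C_\epsilon e^{\epsilon T}B$.

A set or map is *definable* if it is described by a first-order formula in $+,\times,<,\exp$ and real constants. This structure is o-minimal by Wilkie's theorem [13]. We use three standard consequences [7].

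- **(O1)** In a definable family of sets, the number of connected components is uniformly bounded, and lying in the same component is a definable relation.
- **(O2)** In a definable family of real functions of one variable, each domain splits into a uniformly bounded number of points and open intervals, such that the function is $C^1$ and monotone on each interval.
- **(O3)** From a definable family of nonempty sets, one can select a point of each set definably.

A *saddle* will mean a critical point of $f$ that is not a local maximum. We begin with three auxiliary lemmas. A bound like $M$ in the first one appears in [2].

**Lemma 6.** *There is an open definable set $U\subset\mathbb R^D$, with null complement, on which the following hold.*

*(a) No three data points are collinear, and $f$ is Morse with distinct critical values. All critical points lie in the convex hull of the data.*

*(b) The set $\Gamma=\{(X,z):X\in U,\ z\in\mathcal D(X)\}$ is definable. Locally over $U$ it is a disjoint union of at most $M=M(n,d)$ analytic graphs. On each graph $(b,s)=(f(x),f(y))$ for a local maximum $x$ and a saddle $y$, and the gradients $u=\nabla_Xb$ and $v=\nabla_Xs$ have blocks*
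$$
u_i=(x-X_i)w_i(x),\qquad v_i=(y-X_i)w_i(y). \tag{2}
$$

*(c) Every local maximum is within $\sqrt d$ of a data point. Every saddle $y$ satisfies*
$$
\sum_i w_i(y)|X_i-y|^2\ge f(y). \tag{3}
$$

*(d) Every bar has $s\ge\min(e^{-d/2},e^{-T/4})$. If $s<e^{-d/2}$, then $b>1$.*

**Proof.** Since $\nabla f(x)=\sum_i w_i(x)(X_i-x)$, critical points lie in the convex hull. Let $U$ be the set defined by the first sentence of (a). It is definable, and it is open by compactness and the implicit function theorem.

The derivative of $\nabla f(x)$ in $X_i$ is $w_i(x)\big(I-(X_i-x)(X_i-x)^\top\big)$. If a nonzero vector is annihilated by all these symmetric matrices, then every $X_i-x$ is parallel to it. So $(X,x)\mapsto\nabla f(x)$ is a submersion at noncollinear configurations. By the parametric Sard theorem, $f$ is Morse for almost every $X$.

Nondegenerate critical points move analytically, and differentiating their values gives (2). The gradients of the values at two different critical points are linearly independent: consider the block of a data point off the line through them. Ties therefore occur only on a null set, and $U$ has null complement.

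On $U$, the pairing of critical values is locally constant, because diagrams are 1-Lipschitz in bottleneck distance with respect to the sup norm [5]. Definability of $\Gamma$ and the bound $M$ follow from (O1).

The Hessian of $f$ at $x$ is $\sum_iw_i(x)\big((X_i-x)(X_i-x)^\top-I\big)$. It has nonpositive trace at a local maximum and a positive eigenvalue at a saddle. This gives (c).

For (d), join two data points if their distance is at most $\sqrt{2T}$. This graph is connected. Otherwise at least $n-1$ pairs would be farther apart, contradicting
$$
\sum_{i<j}|X_i-X_j|^2\le n|X|^2=2(n-1)T.
$$
On each edge, $f\ge e^{-T/4}$. By (c), each local maximum is joined to a data point by a segment on which $f\ge e^{-d/2}$. Hence all local maxima are connected at the smaller of these two levels. Finally, $f>1$ at each data point, so a bar with $b\le1$ has $s\ge e^{-d/2}$. $\Box$

Let $\rho(x)$ and $r(x)$ be the distances from $x$ to its nearest and sixth nearest data points. Let $R$ be the largest distance from a data point to its nearest neighbor.

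**Lemma 7.** *Let $n\ge13$. For every $\epsilon>0$ there is $C$ such that, for all $X\in U$, each of the following is at most $(2+\epsilon)T+C$:*

1. *$r(y)^2$, for any saddle $y$;*
2. *$r(y)^2-\rho(y)^2+R^2$, for any saddle $y$;*
3. *$r(x)^2$, for any local maximum $x$ with two data points within distance $1$.*

**Proof.** All three quantities are $O(T)$, so a sequence violating the claim has $T\to\infty$. Divide all positions by $\sqrt{2T}$. Along a subsequence, the data converge to points $\xi_1,\dots,\xi_n$ with $\sum|\xi_k|^2=(n-1)/n$, and the critical point converges to some $\eta$. From now on $\rho=\rho(\eta)$, $r=r(\eta)$ and $R$ refer to this limit. By continuity it suffices to show
$$
r^2\le1,\qquad r^2-\rho^2+R^2\le1. \tag{4}
$$

*Step 1: $\eta=\sum\pi_k\xi_k$ for a probability vector $\pi$ that is supported on the points nearest to $\eta$ and has all $\pi_k\le1/2$.*

If two of the $\xi_k$ equal $\eta$, give each weight $1/2$. This covers case 3.

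For a saddle, $y$ is the average of the data with weights $w_k(y)/f(y)$. The $k$th weight is at most $e^{-cT}$, for some $c>0$, unless $\xi_k$ is nearest to $\eta$. If $\rho>0$, let $\pi$ be a subsequential limit of these weights. Then
$$
\pi_k\rho=\Big|\sum_{l\ne k}\pi_l(\xi_l-\eta)\Big|\le(1-\pi_k)\rho,
$$
so $\pi_k\le1/2$.

It remains to exclude that exactly one point, say $\xi_1$, equals $\eta$. Then all weights but the first are exponentially small. In the unscaled coordinates this gives $|y-X_1|\to0$ and $\sum_kw_k(y)|X_k-y|^2/f(y)\to0$, contradicting (3).

*Step 2: the first inequality in (4).* For every point $z$, Step 1 gives
$$
\sum_k\pi_k|\xi_k-z|^2=|\eta-z|^2+\rho^2. \tag{5}
$$
Let $\bar\xi$ be the mean of the $\xi_k$, and let $S=\sum|\xi_k-\bar\xi|^2\le(n-1)/n$. By (5), $|\eta-\bar\xi|^2\le S/2$. Hence
$$
(n-5)r^2\le\sum_k|\eta-\xi_k|^2=n|\eta-\bar\xi|^2+S\le\frac{n+2}2,
$$
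and $r^2\le1$.

*Step 3: the second inequality.* Relabel so that $\xi_1$ has nearest-neighbor distance $R$. Let $c$ be the mean of the other points, and put
$$
A=|\xi_1-c|,\qquad S'=\sum_{k\ge2}|\xi_k-c|^2,\qquad \theta=A^2+\frac{S'}{n-1}-R^2 .
$$
The first two terms of $\theta$ add up to the mean of $|\xi_k-\xi_1|^2$ over $k\ge2$, so $\theta\ge0$. Since $S=\frac{n-1}nA^2+S'$, we also have $\theta+S'\le1-R^2$.

If $\pi_1>0$, then (5) with $z=\xi_1$ gives $2\rho^2\ge(1-\pi_1)R^2\ge\pi_1R^2$. The bound $2\rho^2\ge\pi_1R^2$ is trivial if $\pi_1=0$. With $z=c$, (5) gives $|\eta-c|^2+\rho^2\le\pi_1A^2+S'/2$. Subtracting,
$$
|\eta-c|^2-\rho^2\le\pi_1(A^2-R^2)+\frac{S'}2\le\frac{\theta+S'}2\le\frac{1-R^2}2 .
$$
Therefore
$$
\sum_{k\ge2}\big(|\eta-\xi_k|^2-\rho^2\big)=(n-1)\big(|\eta-c|^2-\rho^2\big)+S'\le\frac{n+1}2(1-R^2).
$$
The summands are nonnegative, and at least $n-6$ of them are at least $r^2-\rho^2$. Since $n\ge13$ means $(n+1)/2\le n-6$, (4) follows. $\Box$

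Let $\omega(X)$ be the largest number in $[0,1]$ such that, for any line and any six data points, one of the six is at distance at least $\omega$ from the line. It is definable and positive on $U$. Let $J=|u\wedge v|$ be the area of the parallelogram spanned by $u$ and $v$.

**Lemma 8.** *On $\Gamma$,*
$$
\frac{(b-s)(|u|+|v|)}J\preceq\frac{e^{T}}\omega,\qquad \frac{b-s}J\preceq\frac{e^{5T/4}}\omega .
$$

**Proof.** Distances between points of the convex hull are at most $2|X|\preceq1$. Also $b-s\le n|x-y|$, since $|\nabla f|\le n$.

Among the six data points nearest to $y$, choose $X_j$ at distance at least $\omega$ from the line through $x$ and $y$. By (2),
$$
\frac J{|u|}=\operatorname{dist}(v,\mathbb Ru)\ge\operatorname{dist}(v_j,\mathbb Ru_j)\ge w_j(y)\frac{|x-y|\,\omega}{|x-X_j|}.
$$
The same argument applies with $x$ and $y$ exchanged. Thus
$$
\frac{(b-s)|u|}J\preceq\frac{e^{r(y)^2/2}}\omega,\qquad \frac{(b-s)|v|}J\preceq\frac{e^{r(x)^2/2}}\omega. \tag{6}
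$$
Case 1 of Lemma 7 gives the required bound for $|u|$. Case 3 gives it for $|v|$ if two data points are within distance $1$ of $x$.

Otherwise, by Lemma 6(c), the second nearest data point to $x$ is at a distance between $1$ and $R+\sqrt d$. Its block in (2) shows that $1/|u|\preceq e^{R^2/2}$. Also $|v|\le2|X|s\preceq e^{-\rho(y)^2/2}$. Multiplying the first bound in (6) by $|v|/|u|$ and using case 2,
$$
\frac{(b-s)|v|}J\preceq\frac{e^{(r(y)^2-\rho(y)^2+R^2)/2}}\omega\preceq\frac{e^T}\omega .
$$
This proves the first claim.

By (3), $s\le2\sqrt n\,|X||v|$. Lemma 6(d) then gives $1/|v|\preceq e^{T/4}$, and the second claim follows from the first. $\Box$

**Proof for Lemma 1.** The first claim is Lemma 6(d). For small $\delta$, the same statement shows that a bar in $B_\delta$ forces $T\ge\log(1/\delta)$. Since $\Phi(\mathbb R^2)\le nM$, (1) gives $\mathbb E\Phi(B_\delta)\le\delta^{\lambda+o(1)}$.

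For the lower bound, define $L>1$ by $\delta=ne^{-(L-1)^2/2}$, and fix a unit vector $e_1$. Consider the event that $X_1$ is within distance $1$ of $\frac{n-1}n(L+2)e_1$ and all other points are within distance $1$ of $-\frac1n(L+2)e_1$. It has fixed volume, and on it $T=L^2/2+O(L)$. By (1), its probability is $\delta^{\lambda+o(1)}$.

On this event all other points are at distance at least $L$ from $X_1$. For large $L$ it follows that:

- $f(X_1)>1$, and $f(x)\le1+\delta$ when $|x-X_1|\le1$;
- $f(x)\le e^{-1/2}+ne^{-L^2/8}<1$ when $1\le|x-X_1|\le L/2$;
- $f(x)\le ne^{-L^2/8}\le\delta^{1/4}$ when $|x-X_1|=L/2$;
- $f(X_2)\ge1+e^{-2}>1+\delta$.

So the maximum of $f$ over the ball of radius $L/2$ about $X_1$ is a local maximum with $1<b\le1+\delta$, and it is not the global maximum. Any path from it to a higher point crosses the boundary sphere, so $s\le\delta^{1/4}$. This bar lies in $B_\delta$ and has weight at least $1/2$. $\Box$

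**Proof for Lemma 2.** Fix $t$, and read $\preceq$ with $t$ in place of $T$. The mass contributed is at most $nM\,\mathbb P(T\ge t-1)\preceq e^{-\lambda t}$, which will give the first bound.

*Step 1: a formula for the density.* Split the part of $\Gamma$ with $t-1\le T<t$ according to the integer $j\ge0$ with $2^{-j-1}<\omega\le2^{-j}$. Split it further according to which $2\times2$ minor $J_I$ of the matrix $(u,v)$ is largest in absolute value, breaking ties in a fixed order. Then $|J_I|\ge J/D>0$.

Fix one piece. Write $X=(X',X'')$, where $X'\in\mathbb R^2$ consists of the two coordinates in $I$. For fixed $X''$ and $z=(b,s)$, the set of $X'$ with $(X,z)$ in the piece is discrete, by the inverse function theorem. These sets belong to one definable family, with real parameters $t,2^{-j},X'',z$. By (O1), their sizes are uniformly bounded. List their elements lexicographically as $\phi_1(z),\phi_2(z),\dots$.

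Let $G_k(z)$ be the value of $(b-s)/|J_I|$ at the $k$th element, and let $G_k(z)=0$ if there is none. By change of variables and Fubini's theorem, the piece contributes the density $\int\sum_kg_k\,dX''$, where
$$
g_k(z)=q\big(\phi_k(z),X''\big)\,G_k(z).
$$
The maps $\phi_k$ and $G_k$ are definable jointly in all parameters, so the constants below do not depend on $t$, $j$ or $X''$.

*Step 2: the range of $X''$.* The values of $X''$ occurring in the piece form a set of volume $\preceq4^{-j}$. This is clear for $j=0$.

For $j\ge1$, some six points lie within $2^{1-j}$ of a line. Six collinear points are described by a base point, a unit direction and five offsets. This is $2d+4$ parameters, which gives codimension $4d-4\ge4$. The parametrization is Lipschitz on bounded sets. Hence these configurations are covered by $\preceq2^{j(D-4)}$ cubes of side $2^{-j}$. Each cube projects to volume $2^{-j(D-2)}$, which proves the claim.

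*Step 3: the sup norm.* By (1) and Lemma 8, $g_k\preceq2^je^{(5/4-\lambda)t}$. Integrating over $X''$ and summing over $k$, $I$ and $j$ gives the second bound.

*Step 4: translations.* Fix $X''$, $k$ and $s$. By (O2), the domain of $b\mapsto\phi_k(b,s)$ splits into boundedly many points and intervals, such that $G_k$ and both coordinates of $\phi_k$ are $C^1$ and monotone on each interval. On each interval, $\phi_k$ traces a curve of length $\preceq1$, along which $q+|\nabla q|\preceq e^{-\lambda t}$. So the total variation of $b\mapsto g_k(b,s)$, including its jumps, is
$$
\preceq e^{-\lambda t}\sup_bG_k(b,s).
$$

To integrate the supremum we use a curve selection argument in the style of Kurdyka [11]. The supremum is finite by Lemma 8. Where it is positive, (O3) provides a definable $b(s)$ at which $G_k$ is at least half of it. Put $X(s)=(\phi_k(b(s),s),X'')$.

By (O2), $b(s)$ and $X(s)$ are $C^1$ outside boundedly many points, and the arcs of $X(s)$ have total length $\preceq1$. On each arc, $(X(s),b(s),s)$ stays locally on one graph of $\Gamma$. Differentiating the death level gives $1=\langle v,dX/ds\rangle$. By Lemma 8,
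$$
\int\sup_bG_k(b,s)\,ds\le2\int G_k(b(s),s)\,|v|\,\Big|\frac{dX}{ds}\Big|\,ds\preceq2^je^t .
$$
The same argument works with $b$ and $s$ exchanged and $u$ in place of $v$.

Translating a function of one variable by $a$ changes it in $L_1$ by at most $|a|$ times its total variation. Applying this in each coordinate gives
$$
\|g_k(\cdot+a)-g_k\|_1\preceq|a|\,2^je^{(1-\lambda)t}.
$$
Integrating and summing as in Step 3 gives the third bound. $\Box$

**Proof for Theorem 3.** By Lemma 2,
$$
\|\kappa_t\|_p\le\|\kappa_t\|_1^{1/p}\|\kappa_t\|_\infty^{1-1/p}\le Ce^{(\epsilon-\alpha_p)t}.
$$
This is summable when $\epsilon<\alpha_p$. Conversely, $B_\delta$ has area $\delta^{5/4}$, so Lemma 1 and Hölder's inequality give
$$
\|\kappa\|_{L_p(B_\delta)}\ge\delta^{\alpha_p+o(1)},\qquad 1\le p\le\infty. \tag{7}
$$
The right side tends to infinity when $\alpha_p<0$. $\Box$

**Proof for Theorem 4.** Take noise levels $\sigma,\sigma'$ with parameters $\lambda<\lambda'<5/8$. By Lemma 1, $\int_{B_\delta}(\kappa^\sigma-\kappa^{\sigma'})=\delta^{\lambda+o(1)}$. As in (7), $\kappa^\sigma-\kappa^{\sigma'}\notin L_2$.

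Hence the events $E_\sigma=\{\tilde\kappa-\kappa^\sigma\in L_2\}$ are pairwise disjoint measurable subsets of $\mathbb R^{ND}$. Only countably many of them can have positive Lebesgue measure. The data have a density, so $\mathbb P_\sigma(E_\sigma)=0$ for every other $\sigma$. $\Box$

**Proof for Theorem 5.** Since $\hat\kappa_N\in L_2$, the case $\lambda<5/8$ of (b) follows from Theorem 3. Now let $p\in\{1,2\}$ and $\alpha=\alpha_p>0$, so that $\kappa\in L_p$. Put
$$
\beta(\tau)=\|K_\tau*\kappa-\kappa\|_p,\qquad W=\hat\kappa_N-\mathbb E\hat\kappa_N .
$$
By Jensen's and the triangle inequalities,
$$
\big(\mathbb E\|\hat\kappa_N-\kappa\|_p^p\big)^{1/p}\asymp\beta(\tau)+\big(\mathbb E\|W\|_p^p\big)^{1/p}. \tag{8}
$$

*Lower bound on the bias.* Let $\Delta_\delta g(b,s)=g(b,s)-g(b-\delta,s)$, and fix an integer $m\geq 1$. By telescoping, the $m$-fold convolution satisfies $\|K_\tau^{*m}*\kappa-\kappa\|_p\le C_m\beta(\tau)$. By (K), $\|\Delta_\delta K_\tau\|_1\le C\delta/\tau$. Placing one difference on each factor of the convolution gives
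$$
\|\Delta_\delta^m\kappa\|_p\le C_m\beta(\tau)+C_m(\delta/\tau)^m .
$$
For small $\delta$, the first part of Lemma 1 shows that $\Delta^m_\delta\kappa=\kappa$ almost everywhere on $B_\delta$. By (7),
$$
\delta^{\alpha+o(1)}\le C_m\beta(\tau)+C_m(\delta/\tau)^m. \tag{9}
$$
Take $\delta=\tau^{1+\epsilon}$ and $m\epsilon>(1+\epsilon)\alpha$. Since $\epsilon>0$ is arbitrary, $\beta(\tau)\ge\tau^{\alpha+o(1)}$ as $\tau\to0$. Taking instead $m>\alpha$ and a small fixed $\delta$ in (9) shows that $\beta$ is bounded away from zero on $[\tau_0,\infty)$, for each $\tau_0>0$.

*Lower bound on the fluctuation.* This follows the usual argument for density estimators [6]. Let $V_\tau(z)=\tau^2\operatorname{Var}(K_\tau*\Phi(z))$. The bars are distinct and at most $M$ in number, so by bounded convergence
$$
\tau^2\,\mathbb E\|K_\tau*\Phi\|_2^2\to c_0:=\|K\|_2^4\;\mathbb E\sum_{(b,s)\in\mathcal D}(b-s)^2>0\qquad(\tau\to0).
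$$
Approximating $\kappa$ in $L_1$ by square integrable functions shows that $\tau\|K_\tau*\kappa\|_2\to0$. Hence $\int V_\tau\to c_0$, and $\mathbb E\|W\|_2^2\asymp(N\tau^2)^{-1}$ for small $\tau$.

For $p=1$, the Cauchy–Schwarz inequality gives $V_\tau\le nM\,(\tau^2K_\tau^2)*\kappa$. The kernels $\tau^2K_\tau^2$ have constant mass, so the $V_\tau$ are uniformly integrable. Choose $H$ with $\int_{\{V_\tau\le H\}}V_\tau\ge c_0/2$ for all small $\tau$. Put $\nu=N\tau^2$. Since $|K_\tau*\Phi|\le C\tau^{-2}$, at each $z$ we have
$$
\mathbb EW^2=V_\tau/\nu,\qquad \mathbb EW^4\le C\big(V_\tau^2/\nu^2+V_\tau/\nu^3\big).
$$
By Hölder's inequality,
$$
\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\ge\frac{c\,V_\tau}{\sqrt{1+\nu V_\tau}} .
$$
Integrating over $\{0<V_\tau\le H\}$ gives $\mathbb E\|W\|_1\ge c(1+N\tau^2)^{-1/2}$.

Thus, for every $\alpha'>\alpha$ and all small $\tau$, (8) is at least $c\tau^{\alpha'}+c(1+N\tau^2)^{-1/2}$. For the remaining $\tau$ it is bounded away from zero. Minimizing over $\tau$ gives
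$$
\mathcal R_p(N)^{1/p}\ge N^{-\alpha/(2\alpha+2)+o(1)} .
$$

*Upper bound.* Suppose $\alpha\le1/p$, and let $0<\alpha'<\alpha$. Interpolating the bounds of Lemma 2,
$$
\|\kappa_t(\cdot+a)-\kappa_t\|_p\le Ce^{(\epsilon-\alpha)t}\min(1,|a|e^t)^{1/p}\le C|a|^{\alpha'}e^{(\epsilon+\alpha'-\alpha)t}.
$$
Summing over $t$ with $\epsilon<\alpha-\alpha'$ gives $\|\kappa(\cdot+a)-\kappa\|_p\le C|a|^{\alpha'}$. By (K), $\beta(\tau)\le C\tau^{\alpha'}$.

We already have $\mathbb E\|W\|_2^2\le C/(N\tau^2)$. For $p=1$, use the Cauchy–Schwarz inequality on $[-1,n+1]^2$ and the first moment of $K$ outside this square. This gives $\mathbb E\|W\|_1\le C(N\tau^2)^{-1/2}+C\tau$.

With $\tau=N^{-1/(2\alpha'+2)}$, (8) is $O(N^{-\alpha'/(2\alpha'+2)})$. Letting $\alpha'\uparrow\alpha$ matches the lower bound. Substituting $\alpha_1=\lambda$ and $\alpha_2=\lambda-5/8$ gives (a) and (b). $\Box$
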